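# Sharp Thresholds for Over-Relaxing the W-Mapping in the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Liu, and Li solve consistent split feasibility problems by a viscosity algorithm whose W-mapping nests projections onto one convex set. We determine how far this mapping can be over-relaxed, assuming that all its inner weights are at least one and that the original range of step sizes is kept. For fixed weights we find the exact region of convergence; for $m$ equal weights $\eta$ it is $\eta\le 2^{1/m}$. For the original outer weight $1/n$ and a nondecreasing product $\Pi_n$ of inner weights, strong convergence holds on all problems if and only if $\Pi_n=o(\sqrt n)$. For the same outer weight and $\Pi_n\asymp n^c$, convergence to the viscosity solution holds on all problems with a global Hölder error bound of order $p$ if and only if $c<p/(2p-1)$.

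## 1. Introduction

In all that follows, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A\colon H_1\to H_2$ is bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1}$$

Its solution set $S$ is always assumed to be nonempty.

Byrne's CQ algorithm [2] of 2002 alternates a gradient step with the metric projection $P_C$. In 2018, Wang [3] studied gradient steps that treat both constraints at once. In 2021, Gao, Liu, and Li [4] combined such a step with the viscosity method [5] and a W-mapping [6]:

$$\begin{aligned} y_n&=x_n-\tau_n\left[x_n-P_Cx_n+A^*(I-P_Q)Ax_n\right],\\ x_{n+1}&=\alpha_n\psi(x_n)+(1-\alpha_n)W_ny_n.\end{aligned} \tag{2}$$

Here $\psi$ is a contraction, and $W_n$ consists of $n$ nested relaxed projections onto $C$, with outer weight $1/n$ and inner weights $1/(n-1),\dots,1/2,1$. They proved strong convergence to the viscosity solution $x^*=P_S\psi(x^*)$.

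Inner weights that all lie in $(0,1]$ have no effect, and the mapping of [4] equals $(1-1/n)I+(1/n)P_C$ (see Section 2). The nesting matters only when an inner weight exceeds one. We therefore ask how large the weights can be before the theorem of [4] fails.

The classical theory of W-mappings [6] uses weights at most one, as do the recent sharp rates for coordinate projections in [7]. The strongest tools we know for larger weights are the composition rule of Bartz, Dao, and Phan [8] for conically averaged operators and Cegielski's rule for relaxed cutters (see [9, Theorem 2.15]). For two general averaged operators the composition constant is tight [10]. For $m$ equal weights, these rules certify the range

$$\eta\le\sec^2\frac{\pi}{2m+2}=1+O(m^{-2})$$

(Remark 1). They do not use the fact that every projection is onto the same set.

Using this fact, we obtain a sharp inequality that depends on inner weights $\ge1$ only through their product $\Pi$. Together with matching counterexamples, it gives three exact thresholds. In each, convergence is required for all the step sizes and viscosity parameters of Algorithm 1 below.

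1. For a fixed W-mapping with outer weight $\lambda$, the theorem of [4] holds if and only if

$$\lambda\le\begin{cases}2/\Pi,&1\le\Pi\le2,\\ 2-\Pi/2,&\Pi\ge2.\end{cases} \tag{3}$$

   For equal weights this reads $\eta\le2^{1/m}=1+(\log 2)/m+O(m^{-2})$. The region includes W-mappings that are not nonexpansive.

2. For outer weight $1/n$ and nondecreasing $\Pi_n$, it holds if and only if $\Pi_n=o(\sqrt n)$. Otherwise the iterates can be unbounded.

3. For outer weight $1/n$ and $\Pi_n\asymp n^c$, it holds on all problems with a global error bound of order $p$ if and only if $c<p/(2p-1)$.

Section 2 contains the definitions and the estimates for W-mappings. Section 3 proves the three theorems.

## 2. Preliminaries

We write $d_C$ for the distance to $C$ and $t_+=\max\{t,0\}$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants. The residual

$$\phi(x)=\left(d_C(x)^2+d_Q(Ax)^2\right)^{1/2}$$

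is convex and continuous, and its zero set is $S$.

**Lemma 1** (see [11]). *The projection $P_C$ is nonexpansive, and for every $x\in H_1$:*

1. *$\langle x-P_Cx,z-P_Cx\rangle\le0$ for $z\in C$, with equality if $C$ is a cone with vertex $z$;*
2. *$P_C((1-t)x+tP_Cx)=P_Cx$ for $0\le t\le1$.*

**Lemma 2** (see [12]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-t_n)s_n+t_nb_n+\epsilon_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\epsilon_n\ge0$, and $\sum\epsilon_n<\infty$. If $B\ge 0$ and $\limsup b_n\le B$, then $\limsup s_n\le B$.*

The cited statement has $B=0$. The general case follows by applying it to $(s_n-B)_+$ and $(b_n-B)_+$.

**Definition 1.** Let $1\le p<\infty$. Problem (1) has a *global error bound of order $p$* if, for some $\kappa>0$,

$$d_S(x)\le\kappa\left(\phi(x)+\phi(x)^{1/p}\right)\quad\text{for all }x\in H_1. \tag{4}$$

Polyhedral problems in finite dimensions satisfy (4) with $p=1$ by Hoffman's bound [13].

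**Definition 2.** Given positive weights $\eta_1,\dots,\eta_m$, the W-mapping of $C$ is $W=U_1$, where

$$U_{m+1}=I,\qquad U_k=(1-\eta_k)I+\eta_kP_CU_{k+1}\quad(k=m,\dots,1). \tag{5}$$

We call $\lambda=\eta_1$ the *outer weight* and $\eta_2,\dots,\eta_m$ the *inner weights*. We put $\Pi=\eta_2\cdots\eta_m$, with $\Pi=1$ if $m=1$.

If all inner weights are at most one, Lemma 1(2) and induction give $P_CU_k=P_C$ for $k\ge2$. Then $W=(1-\lambda)I+\lambda P_C$, just as if all inner weights were equal to one. **From now on, all inner weights are at least one.** The mapping of [4] corresponds to $\Pi=1$.

If $C$ is a cone with vertex $0$, then $W$ is positively homogeneous. If $C$ is a product of sets, then $W$ acts on each factor separately.

**Lemma 3.** *Put*

$$K(\lambda,\Pi)=\lambda\max_{1\le b\le\Pi}\left[2\Pi(b-1)-(2-\lambda)b^2\right]. \tag{6}$$

*For all $y\in H_1$ and $z\in C$,*

$$\|Wy-y\|\le\lambda\Pi\, d_C(y),\qquad \|Wy-z\|^2\le\|y-z\|^2+K(\lambda,\Pi)\,d_C(y)^2. \tag{7}$$

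*For each choice of weights the constant $K(\lambda,\Pi)$ is the least possible, even for cones $C\subset\mathbb R^2$ with vertex $z$.*

*Proof.* For $1\le k\le m$, put $w_k=P_CU_{k+1}y-y$, $d_k=\|w_k\|$, and $\pi_k=\eta_1\cdots\eta_k$. Then $U_ky=y+\eta_kw_k$ and $d_m=d_C(y)$. With the convention $\eta_{m+1}w_{m+1}=0$, Lemma 1(1) gives

$$\langle\eta_{k+1}w_{k+1}-w_k,\ z-y-w_k\rangle\le0. \tag{8}$$

Multiply by $\pi_k$ and sum. The terms containing $z-y$ telescope, leaving

$$\lambda\langle w_1,z-y\rangle\ge\lambda d_1^2-\sum_{k=2}^m\pi_k\langle w_k,w_{k-1}-w_k\rangle.$$

Since $Wy=y+\lambda w_1$, we obtain

$$\|Wy-z\|^2-\|y-z\|^2\le\lambda(\lambda-2)d_1^2+2\sum_{k=2}^m\pi_k\langle w_k,w_{k-1}-w_k\rangle, \tag{9}$$

with equality if $C$ is a cone with vertex $z$.

Because all projections are onto the same set, for $k<m$ we may also use the point $y+w_{k+1}\in C$ in place of $z$ in (8). The Cauchy–Schwarz inequality then gives $(d_k-d_{k+1})(d_k-\eta_{k+1}d_{k+1})\le0$, that is,

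$$d_{k+1}\le d_k\le\eta_{k+1}d_{k+1}.$$

Hence $d_m\le d_1\le\Pi d_m$, which proves the first inequality in (7). Also $\pi_kd_k\le\lambda\Pi d_m$, so

$$\sum_{k=2}^m\pi_k\langle w_k,w_{k-1}-w_k\rangle\le\sum_{k=2}^m\pi_kd_k(d_{k-1}-d_k)\le\lambda\Pi d_m(d_1-d_m). \tag{10}$$

The second inequality in (7) follows with $b=d_1/d_m$. The case $d_m=0$ is trivial.

For sharpness, fix $b\in[1,\Pi]$ and take $y=0$. For the strip $\mathbb R\times[1,b]$ we have $w_k=(0,d_k)$ with $d_k=\min\{b,\pi_m/\pi_k\}$. Thus $d_m=1$ and $d_1=b$. Equality holds throughout (10), because $\pi_kd_k=\lambda\Pi$ whenever $d_{k-1}>d_k$.

Now let $C_R$ be the cone with vertex $z=(-R,0)$ generated by the segment $\{0\}\times[1,b]$, and let $R\to\infty$. Every point of the strip is a limit of points of $C_R$, and every cluster point of points of $C_R$ lies in the strip. Hence $P_{C_R}$ converges pointwise to the projection onto the strip. By nonexpansiveness, the vectors $w_k$ converge as well. Equality in (9) now gives

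$$\|Wy-z\|^2-\|y-z\|^2\longrightarrow\lambda\left[2\Pi(b-1)-(2-\lambda)b^2\right],\qquad d_{C_R}(y)\longrightarrow1.\qquad\square$$

The counterexamples for varying weights use the wedge

$$C_0=\{(r,h)\in\mathbb R^2:0\le h\le r\}.$$

Over-relaxation carries a point below this wedge across it and then outward along its upper edge. The next lemma measures this effect.

**Lemma 4.** *Let $C=C_0$ and $y=(a,-g)$ with $a,g\ge0$. Then $(r^+,h^+)=P_CU_2y$ satisfies*

$$r^+\ge\max\left\{a,\ \frac{a+(\Pi-1)g}{2}\right\}. \tag{11}$$

*Proof.* For $e\in C_0$ we have $P_Cv+e\in C_0$, so $\langle P_Cv,e\rangle\ge\langle v,e\rangle$ for every $v$. In the notation above, this gives $\langle w_k,e\rangle\ge\eta_{k+1}\langle w_{k+1},e\rangle$ for $k<m$. Therefore $\langle w_1,e\rangle\ge\Pi\langle w_m,e\rangle$, where $w_m=(0,g)$.

Taking $e=(1,0)$ gives $r^+\ge a$. Taking $e=(1,1)$ gives $2r^+\ge r^++h^+\ge a-g+\Pi g$. $\square$

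## 3. Main Results

For each $n\ge1$, let $W_n$ be a W-mapping of $C$ of any finite depth, with outer weight $\lambda_n$ and with inner weights at least one whose product is $\Pi_n$. Put $\mu_n=\lambda_n\Pi_n$.

**Algorithm 1.** Choose $x_1\in H_1$ and a contraction $\psi$ of $H_1$ with constant $\delta\in[0,1)$. Generate $\{x_n\}$ by (2), where

1. $\varepsilon\le\tau_n\le 2/(1+\|A\|^2)-\varepsilon$ for some $\varepsilon>0$;
2. $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$.

Let $x^*$ be the unique fixed point of $P_S\psi$. We call the weights *admissible for a class of problems* if $x_n\to x^*$ strongly for every problem in the class and all such $x_1,\psi,\tau_n,\alpha_n$. When no class is named, we mean all problems (1) with $S\ne\varnothing$.

Write $\phi_n=\phi(x_n)$ and $v_n=W_ny_n$. For $z\in S$, the bracket $G_n$ in (2) satisfies $\langle G_n,x_n-z\rangle\ge\phi_n^2$ by Lemma 1(1). It also satisfies $\|G_n\|^2\le(1+\|A\|^2)\phi_n^2$. Expanding the square and using (7), we get

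$$\|y_n-z\|^2\le\|x_n-z\|^2-\varepsilon^2\phi_n^2\quad(z\in S), \tag{12}$$

$$\|y_n-x_n\|\le2\phi_n,\qquad d_C(y_n)\le3\phi_n,\qquad\|v_n-y_n\|\le3\mu_n\phi_n. \tag{13}$$

The next lemma follows the subsequence argument of [4], with an additional distance term that is needed for Theorem 3.

**Lemma 5.** *Suppose that $\{x_n\}$ and $\{\mu_n\}$ are bounded. Let $\theta\ge0$ and $E(x)=\|x-x^*\|^2+\theta d_S(x)$. Suppose that, for all large $n$,*

$$E(v_n)\le E(x_n)-\sigma\phi_n^2+\epsilon_n, \tag{14}$$

*where $\sigma>0$ and $\epsilon_n\ge0$ is summable. Then*

$$\limsup\|x_n-x^*\|^2\le\frac{\theta M}{1-\delta^2},\qquad M=\sup_nd_S(\psi(x_n)).$$

*Proof.* Convexity and the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ give

$$\|x_{n+1}-x^*\|^2\le\alpha_n\delta^2\|x_n-x^*\|^2+(1-\alpha_n)\|v_n-x^*\|^2+2\alpha_n\langle\psi(x^*)-x^*,x_{n+1}-x^*\rangle.$$

Also $d_S(x_{n+1})\le\alpha_nM+(1-\alpha_n)d_S(v_n)$. Hence, for large $n$,

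$$E(x_{n+1})\le\left(1-(1-\delta^2)\alpha_n\right)E(x_n)+\alpha_n(b_n+\theta M)+\epsilon_n,$$

where

$$b_n=2\langle\psi(x^*)-x^*,x_{n+1}-x^*\rangle-\sigma(1-\alpha_n)\phi_n^2/\alpha_n.$$

By Lemma 2, it suffices to show that $\limsup b_n\le0$.

Suppose that $b_n\ge b>0$ along a subsequence. Along it $\phi_n^2=O(\alpha_n)$, so $\phi_n\to0$, and $x_{n+1}-x_n\to0$ by (13). Pass to a further subsequence on which $x_n$ converges weakly to some $\bar x$. Weak lower semicontinuity of $\phi$ gives $\bar x\in S$. Then $b\le2\langle\psi(x^*)-x^*,\bar x-x^*\rangle\le0$, a contradiction. $\square$

**Lemma 6.** *If $\{\mu_n\}$ is bounded and $\limsup K(\lambda_n,\Pi_n)\le0$, then the weights are admissible.*

*Proof.* By (7), (12), and (13), for all large $n$,

$$\|v_n-x^*\|^2\le\|x_n-x^*\|^2-\tfrac12\varepsilon^2\phi_n^2.$$

For these $n$ it follows that

$$\|x_{n+1}-x^*\|\le\max\left\{\|x_n-x^*\|,\ \frac{\|\psi(x^*)-x^*\|}{1-\delta}\right\}.$$

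Thus $\{x_n\}$ is bounded, and Lemma 5 applies with $\theta=0$. $\square$

**Theorem 1.** *Let $W_n=W$ have fixed weights, with $\lambda>0$ and all inner weights at least one. The weights are admissible if and only if (3) holds. If (3) fails, the iterates can grow exponentially with $H_1=\mathbb R^2$, $H_2=\mathbb R$, and $\psi=0$. In particular, $m$ equal weights $\eta\ge1$ are admissible if and only if $\eta^m\le2$.*

*Proof.* By (6), $K(\lambda,\Pi)\le0$ if and only if

$$2-\lambda\ge2\Pi\max_{1\le b\le\Pi}\frac{b-1}{b^2}.$$

The maximum is attained at $b=\min\{\Pi,2\}$, so this condition is (3). Lemma 6 gives sufficiency.

Suppose that $K(\lambda,\Pi)>0$. By Lemma 3 and a translation, there are a closed convex cone $C\subset\mathbb R^2$ with vertex $0$ and a point $y$ with $\|Wy\|>\|y\|$. Choose $\rho>1$ such that $x=Wy/\rho$ still satisfies $\|x\|>\|y\|$. Put

$$g=x-y-\tau(x-P_Cx).$$

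At $\tau=0$ we have $2\langle g,x\rangle-\|g\|^2=\|x\|^2-\|y\|^2>0$. We can therefore fix a small $\tau>0$ with

$$\langle g,x\rangle>0,\qquad\tau+\frac{\|g\|^2}{\langle g,x\rangle}<2.$$

Let $Q=\{0\}$ and $Av=\langle g,v\rangle/\sqrt{\tau\langle g,x\rangle}$. Then $0\in S$, $\tau(1+\|A\|^2)<2$, and $\tau A^*Ax=g$. With $\tau_n=\tau$, the first line of (2) thus sends $x$ to $y$, while $Wy=\rho x$. For $x_1=x$, $\psi=0$, and $\alpha_n=1/(n+1)$, homogeneity gives $x_n=\rho^{n-1}x/n$.

For the last assertion, note that when $\lambda\ge1$, condition (3) is equivalent to $\lambda\Pi\le2$. $\square$

**Remark 1.** An operator is conically $\theta$-averaged if it equals $(1-\theta)I+\theta N$ with $N$ nonexpansive. Propositions 2.2 and 2.5 of [8] assign to $U_k$ the constants $\theta_m=\eta_m/2$ and $\theta_k=\eta_k/(2-\theta_{k+1})$, as long as $\theta_{k+1}<2$. For equal weights $\eta=\sec^2t$ with $0<t<\pi/2$, induction gives

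$$\theta_{m+1-j}=\frac{\sin jt}{\cos t\,\sin(j+1)t}.$$

The recursion therefore ends with $\theta_1\le1$ exactly when $t\le\pi/(2m+2)$. This is the range quoted in Section 1.

**Remark 2.** Admissible weights need not make $W$ nonexpansive. The weights $(4/3,3/2)$ satisfy (3). For $C=\{(r,h):0\le10h\le r\}$, near $(1,-1)$ we have

$$W(r,h)=-\frac13(r,h)+\frac43\cdot\frac{10r-h/2}{101}\,(10,1).$$

This linear map sends $(10,-1)$, of squared norm $101$, to a vector of squared norm greater than $101.4$.

We now turn to the outer weight $1/n$ of [4]. The remaining counterexamples have a common form. Given a closed convex set $D\subset H_1$ and $0<\tau\le1/2$, take

$$H_2=H_1,\qquad A=\tau^{-1/2}I,\qquad Q=\tau^{-1/2}D,\qquad\tau_n=\tau. \tag{15}$$

The step size is allowed, since $\tau(1+\|A\|^2)=1+\tau<2$. Moreover, $S=C\cap D$, $\phi\ge\max\{d_C,d_D\}$, and

$$y_n=P_Dx_n+\tau(P_Cx_n-x_n).$$

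Suppose that $C$ has a factor $C_0$. Let $(r,h)$ and $(r',h')$ be the components of $x_n$ and $P_Dx_n$ in that factor. If

$$r\ge0,\qquad h\le r,\qquad h'\le\min\{h,0\}, \tag{16}$$

then the component of $P_Cx_n-x_n$ is $(0,(-h)_+)$, and $(-h)_+\le|h'|$. The component of $y_n$ is therefore

$$(r',-g)\quad\text{with}\quad(1-\tau)|h'|\le g\le|h'|. \tag{17}$$

**Theorem 2.** *Let $\lambda_n=1/n$, let all inner weights be at least one, and let $\{\Pi_n\}$ be nondecreasing. The weights are admissible if and only if $\Pi_n=o(\sqrt n)$. If this condition fails, the iterates can be unbounded with $H_1=H_2=\ell^2$, $S=\{0\}$, and $\psi=0$.*

*Proof.* For $\lambda\le1$ we have $K(\lambda,\Pi)\le\lambda\max_b(2\Pi b-b^2)=\lambda\Pi^2$. Lemma 6 thus gives sufficiency, even without monotonicity.

Assume that $\Pi_n\ne o(\sqrt n)$. We build a chain of wedges in which each wedge drives the next. As in Hundal's example [14], the orbit moves through successive orthogonal directions; here it is also amplified at every passage. The construction has four steps.

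*Firstly, we choose the parameters.* There is $\beta\in(0,1]$ such that $\Pi_N-1\ge2\beta\sqrt N$ for infinitely many $N$. For these $N$, monotonicity gives

$$\Sigma_N:=\sum_{n=N}^{2N-1}\frac{\Pi_n-1}{n}\ge\frac{\Pi_N-1}{2}\ge\beta\sqrt N,$$

$$\sum_{n<2N}\mu_n\le\Pi_N(1+\log N)+\Sigma_N+1=O(\Sigma_N\log N).$$

Put $\tau=2^{-16}\beta^2$. With $\gamma=64/\Sigma_N$, we have $2N\tau\gamma^2\le1/8$. Both $\gamma$ and $\gamma^2\sum_{n<2N}\mu_n$ tend to zero along these $N$. We can therefore select $N_1,N_2,\dots$ with $N_{k+1}\ge2N_k$ such that

$$\gamma_k:=\frac{64}{\Sigma_{N_k}}\le1,\qquad\sum_{n<2N_k}(\tau+\mu_n)\gamma_k^2\le\frac14. \tag{18}$$

*Secondly, we define the problem.* Denote the coordinates of $\ell^2$ by $r^0,r^1,h^1,r^2,h^2,\dots$, and use (15) with

$$\begin{aligned}C&=\{x:(r^k,h^k)\in C_0\text{ for all }k\ge1\},\\ D&=\{x:r^{k-1}\ge0,\ h^k=-\gamma_kr^{k-1}\text{ for all }k\ge1\}.\end{aligned}$$

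Then $S=\{0\}$. Take $\psi=0$, and let $x_1$ have $r^0=1$, $h^1=-\gamma_1$, and all other coordinates zero. Both sets are cones, so

$$x_n=\tilde x_n\prod_{i<n}(1-\alpha_i), \tag{19}$$

where $\tilde x_n,\tilde y_n$ are generated by (2) from $x_1$ with every $\alpha_n$ replaced by zero.

We claim that $\tilde x_n$ stays in the convex set

$$\Omega=\{x:r^{k-1}\ge0,\ -\gamma_kr^{k-1}\le h^k\le r^k\text{ for all }k\ge1\}.$$

Clearly $x_1\in\Omega$. Let $\tilde x_n\in\Omega$ have coordinates $r_n^k,h_n^k$. The set $D$ is a product of rays in the planes $(r^{k-1},h^k)$. In such a plane, $P_D\tilde x_n$ equals $(a_n^{k-1},-\gamma_ka_n^{k-1})$, where

$$a_n^{k-1}=\frac{(r_n^{k-1}-\gamma_kh_n^k)_+}{1+\gamma_k^2}. \tag{20}$$

The inequality $\gamma_kr_n^{k-1}\ge-h_n^k$ gives $\gamma_ka_n^{k-1}\ge-h_n^k$, so (16) holds. By (17), the $r^0$-coordinate of $\tilde y_n$ is $a_n^0$, and its $k$th wedge component is $(a_n^k,-g_n^k)$ with

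$$(1-\tau)\gamma_ka_n^{k-1}\le g_n^k\le\gamma_ka_n^{k-1}. \tag{21}$$

Thus $\tilde y_n\in\Omega$. Now $W_n\tilde y_n$ is a convex combination of $\tilde y_n$ and a point of $C$ with the same $r^0$-coordinate. That point also lies in $\Omega$, which proves the claim.

*Thirdly, we prove that $\{\tilde x_n\}$ is unbounded.* We have $r_{n+1}^0=a_n^0$. For $k\ge1$, apply Lemma 4 and the first inequality in (7) to the $k$th wedge. Together with (21), they give

$$r_{n+1}^k\ge a_n^k+\frac1{2n}\left((\Pi_n-1)g_n^k-a_n^k\right)_+,$$

$$h_{n+1}^k\le-g_n^k+\mu_ng_n^k\le-(1-\tau-\mu_n)\gamma_ka_n^{k-1}.$$

Insert these bounds into (20). Using $1\le1+\gamma_{k+1}^2\le2$ and $\tau\le1/2$, we obtain

$$a_{n+1}^k\ge\left(1-(\tau+\mu_n)\gamma_{k+1}^2\right)a_n^k+\frac1{4n}\left(\tfrac12(\Pi_n-1)\gamma_ka_n^{k-1}-a_n^k\right)_+. \tag{22}$$

For $k=0$ the same inequality holds without the last term.

Recall that $\prod(1-t_i)\ge1-\sum t_i$ for $t_i\in[0,1]$. Dropping the last term of (22) and using (18), we find

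$$a_j^k\ge\tfrac34a_i^k\qquad(1\le i\le j\le2N_{k+1}). \tag{23}$$

Set $R_0=a_1^0=1$ and $R_k=a_{2N_k}^k$ for $k\ge1$. For $k\ge1$ and $N_k\le n<2N_k$, inequality (23) gives $a_n^{k-1}\ge\frac34R_{k-1}$. Since $t_+\ge t$, (22) then implies

$$a_{n+1}^k\ge\left(1-(\tau+\mu_n)\gamma_{k+1}^2-\frac1{4n}\right)a_n^k+\frac{3\gamma_k(\Pi_n-1)}{32n}R_{k-1}.$$

Over this range of $n$, the quantities subtracted from $1$ sum to at most $1/2$. Iterating the inequality gives

$$R_k\ge\frac12\cdot\frac3{32}\,\gamma_k\Sigma_{N_k}R_{k-1}=3R_{k-1}.$$

Hence $\|\tilde x_{2N_k}\|\ge\|P_D\tilde x_{2N_k}\|\ge R_k\ge3^k$.

*Lastly, we choose the viscosity parameters.* Let $\alpha_{N_k}=1/(k+1)$, and let $\alpha_n=2^{-n-1}$ for all other $n$. Then $\alpha_n\to0$ and $\sum\alpha_n=\infty$. By (19),

$$\|x_{2N_k}\|\ge\frac{3^k}{2(k+1)}\longrightarrow\infty.\qquad\square$$

An error bound raises the threshold, and the next theorem determines by how much.

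**Theorem 3.** *Let $1\le p<\infty$ and $\lambda_n=1/n$. Let all inner weights be at least one, with $\Pi_n\asymp n^c$ for some $c\ge0$. The weights are admissible for the class of problems with a global error bound of order $p$ if and only if*

$$c<\frac p{2p-1}. \tag{24}$$

*If (24) fails, there is a counterexample in dimension at most three with constant $\psi$ and $\alpha_n=1/(n+1)$. Its iterates are unbounded if $c>p/(2p-1)$.*

*Proof.* *Firstly, we prove sufficiency.* Assume (4) and (24). Then $\mu_n=O(n^{c-1})$ tends to zero. Put

$$e_n=\|v_n-y_n\|,\qquad\omega_n=d_S(x_n)-d_S(y_n).$$

If $\phi_n=0$, both quantities vanish. Otherwise, (12) with $z=P_Sx_n$ and (4) give

$$\omega_n\ge\frac{\varepsilon^2\phi_n^2}{2d_S(x_n)}\ge\frac{\varepsilon^2}{4\kappa}\,\phi_n\min\{1,\phi_n^{1-1/p}\}.$$

We claim that

$$\sum_n(e_n-t\omega_n)_+<\infty\quad\text{for every }t>0. \tag{25}$$

Indeed, if $e_n>t\omega_n$, then (13) gives

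$$\min\{1,\phi_n^{1-1/p}\}<\frac{12\kappa\mu_n}{t\varepsilon^2}.$$

For $p=1$ this happens only finitely often. For $p>1$ and large $n$, it implies

$$e_n\le3\mu_n\phi_n=O\left(\mu_n^{(2p-1)/(p-1)}\right).$$

This bound is summable, because (24) is equivalent to $(1-c)(2p-1)>p-1$. This proves (25).

To show boundedness, choose $t\in(0,1]$ with $\delta':=(1+t)\delta<1$. The function $V(x)=\|x-x^*\|+td_S(x)$ is convex and $2$-Lipschitz. By (12),

$$V(v_n)\le V(x_n)-t\omega_n+2e_n.$$

Also $V(\psi(x_n))\le\delta'V(x_n)+2\|\psi(x^*)-x^*\|$. Therefore

$$V(x_{n+1})\le\max\left\{V(x_n),\ \frac{2\|\psi(x^*)-x^*\|}{1-\delta'}\right\}+(2e_n-t\omega_n)_+.$$

By (25), $\{x_n\}$ is bounded. By (13), so are $\{y_n\}$ and $\{v_n\}$.

Now fix any $\theta>0$. The function $E$ of Lemma 5 has a Lipschitz constant $L>0$ on a ball containing these sequences, so

$$E(v_n)\le E(y_n)+Le_n\le E(x_n)-\varepsilon^2\phi_n^2+(Le_n-\theta\omega_n)_+.$$

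The last term is summable by (25). Applying Lemma 5 and letting $\theta\downarrow0$ gives $x_n\to x^*$.

*Secondly, we give a counterexample for $c\ge1$.* Use (15) in $\mathbb R^2$ with $C=C_0$ and $D=\{(a,-a/2):a\ge0\}$. The residual $\phi$ is continuous, positively homogeneous, and zero only at $0$. Hence $\|x\|\le\kappa\phi(x)$ for some $\kappa$, and (4) holds for every $p$.

Take $\psi=0$, $\alpha_n=1/(n+1)$, and $x_1=(2,-1)$. On the cone $\{-r/2\le h\le r\}$ we have $P_Dx=\ell(x)(1,-1/2)$, where $\ell(r,h)=(4r-2h)/5$, and (16) holds. By (17) and convexity, the iterates stay in this cone, and

$$y_n=(a_n,-g_n),\qquad a_n=\ell(x_n),\qquad(1-\tau)a_n/2\le g_n\le a_n/2.$$

Thus $\ell(y_n)\ge(1-\tau/5)a_n$. The point $(r^+,h^+)\in C_0$ of Lemma 4 satisfies

$$\ell(r^+,h^+)\ge\frac{2r^+}5\ge\frac{(\Pi_n-1)a_n}{20}.$$

Consequently,

$$a_{n+1}\ge\frac n{n+1}\left[\left(1-\frac1n\right)\left(1-\frac\tau5\right)+\frac{\Pi_n-1}{20n}\right]a_n.$$

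All $a_n$ are positive, because $a_1=2$ and Lemma 4 also gives $r^+\ge a_n$. Since $\liminf\Pi_n/n>0$, a small $\tau$ makes the lower limit of the displayed factor greater than one. Then $a_n\to\infty$.

*Lastly, we give a counterexample for $p>1$ and $p/(2p-1)\le c<1$.* We combine the wedge with a tangential contact of order $p$, a standard source of slow convergence for projection methods (compare [15]). Use (15) in $\mathbb R^3$ with $\tau=1/2$ and

$$C=C_0\times\mathbb R,\qquad D=\{(r,h,s):h+|s|^p\le0\}.$$

Then $S=\{(r,0,0):r\ge0\}$.

To verify (4), let $(r',h',s')=P_Dx$. This point is within $\phi(x)$ of $x$ and within $2\phi(x)$ of $C$. Hence $r'\ge-2\phi(x)$ and $-2\phi(x)\le h'\le-|s'|^p$. It follows that

$$d_S(x)\le5\phi(x)+(2\phi(x))^{1/p}.$$

Take $x_1=u=(0,0,1)$, $\psi\equiv u$, and $\alpha_n=1/(n+1)$. Then $x^*=0$. Write $x_n=(r_n,h_n,s_n)$, and assume inductively that $r_n\ge0$, $h_n\le r_n$, and $s_n>0$. The optimality conditions for $P_Dx_n=(r_n,h_n',s_n')$ give $s_n'>0$ and

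$$h_n=h_n'+t_n,\qquad s_n=s_n'+pt_n(s_n')^{p-1},\qquad h_n'\le-(s_n')^p. \tag{26}$$

Here $t_n\ge0$, and the last inequality is an equality if $t_n>0$. Thus (16) holds, and

$$y_n=(r_n,-g_n,s_n'),\qquad g_n\ge\tfrac12(s_n')^p.$$

The point $W_ny_n$ is a convex combination of $y_n$ and a point of $C$ with the same third coordinate. The inductive assumptions therefore persist, and $s_{n+1}=\alpha_n+(1-\alpha_n)s_n'$.

Since $c<1$, eventually $\mu_n\le1$. Then $\|W_ny_n-y_n\|\le g_n$ by (7), so $h_{n+1}\le0$. Hence there is $n_0$ such that, for $n\ge n_0$, (26) gives $t_n\le(s_n')^p$ and

$$s_n\le\chi(s_n'),\qquad\chi(s):=s+ps^{2p-1}.$$

Put $\sigma_n=(\beta\alpha_n)^{1/(2p-1)}$, where $0<\beta\le1/(2p)$ is so small that $\sigma_{n_0}\le\min\{1/2,s_{n_0}'\}$. If $n\ge n_0$ and $s_n'\ge\sigma_n$, then

$$\chi(s_{n+1}')\ge s_{n+1}\ge\sigma_n+\alpha_n/2\ge\chi(\sigma_n).$$

As $\chi$ is increasing, $s_{n+1}'\ge\sigma_n\ge\sigma_{n+1}$. By induction, $g_n\ge\sigma_n^p/2$ for all $n\ge n_0$.

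Lemma 4 now gives

$$(n+1)r_{n+1}\ge(n-1)r_n+\tfrac12(\Pi_n-1)g_n.$$

Let $\nu=c-p/(2p-1)\ge0$. Multiplying by $n$, we obtain a constant $\beta'>0$ such that

$$n(n+1)r_{n+1}-(n-1)nr_n\ge\beta'n^{1+\nu}$$

for all large $n$. Summation yields $\liminf r_n/n^\nu>0$. Thus $x_n$ does not converge to $x^*=0$, and it is unbounded if $\nu>0$. $\square$

Every counterexample above has constant $\psi$. The three thresholds are therefore also exact for the second algorithm of [4].

**Algorithm 2.** Fix $u\in H_1$ and run Algorithm 1 with $\psi\equiv u$, so that

$$x_{n+1}=\alpha_nu+(1-\alpha_n)W_ny_n.$$

**Corollary 1.** *Let $c\ge0$, and let $W_n$ have depth $n$ and weights*

$$\eta_1=\frac1n,\qquad\eta_i=1+\frac c{n-i+1}\quad(2\le i\le n).$$

*Algorithm 2 converges strongly to $P_Su$ for every consistent problem and all allowed parameters if and only if $c<1/2$. With $\alpha_n=1/(n+1)$, the iterates can be unbounded in $\ell^2$ when $c=1/2$, and in dimension at most three when $c>1/2$.*

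*Proof.* Here $\Pi_n=\prod_{j<n}(1+c/j)$ is nondecreasing and $\Pi_n\asymp n^c$. The equivalence follows from Theorem 2. For $c>1/2$, apply Theorem 3 with $p$ so large that $p/(2p-1)<c$.

For $c=1/2$ and small $\beta$, every large $N$ is available in the first step of the proof of Theorem 2. We may thus take $N_k=2^kN_0$ with $N_0$ large. With $\alpha_n=1/(n+1)$, formula (19) gives $\|x_{2N_k}\|\ge3^k/(2N_k)\to\infty$. $\square$

**Remark 3.** Two questions are not settled here. We do not treat W-mappings that mix inner weights below and above one. We also do not decide whether the case $c=1/2$ of Corollary 1 can fail in finite dimensions. By Theorem 3, such an example could not have a global error bound of any order.
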